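\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}
\newcommand{\op}[1]{\texttt{#1}}
\newcommand{\rto}{\rightsquigarrow}

\begin{document}
\title{Wait-Free Garbage Collection of Cyclic Structures\\ in Bounded Time and Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reference counting can be made wait-free with constant overhead, but it never
reclaims cycles. Tracing collectors do reclaim them. The known ones, however,
either depend on some thread continuing to run or are only lock-free.

We give wait-free tracing collectors for $P$ asynchronous processes, any of which
may crash. Objects have a fixed size and may form any mutable pointer graph. The
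program has $M$ global pointers and supplies a bound $L$ on the number of
reachable objects. Only single-word reads, writes and CAS are used, with no
unbounded counters. We prove three results.
(1) Given also a bound $D$ on the breadth-first depth of the heap, every
operation, including allocation, takes $O(1)$ worst-case time, deterministically,
in $O(L+M+P^2D\log^2P)$ space.
(2) For heaps of any depth, $O(L+M)+P^{O(1)}$ space suffices, with $O(1)$
worst-case time for pointer operations and $O(\log^4P)$ expected amortized time
for allocation, against an adaptive scheduler.
(3) A deterministic collector that has the time of (1) and the space of (2), and
that fails safely when $L$ is exceeded, would give a linear-work, polynomially
parallel algorithm for reachability in sparse digraphs.
\end{abstract}

\section{Introduction}

Many wait-free algorithms allocate nodes and leave it to a garbage collector to
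reclaim them. Such an algorithm is wait-free in bounded memory only if the
collector is. If the collector must hear from every thread, or runs on a thread
of its own, then one stalled thread eventually stops all allocation. This gap is
well known~\cite{Petrank12}. On a single processor there is no gap: Baker's
collector~\cite{Baker78} takes constant time per operation and space linear in
the reachable data.

Blelloch and Wei~\cite{BWrc} closed part of the gap. Their acquire-retire
interface gives reference counting with constant expected overhead and $O(P^2)$
delayed decrements. Two problems remain. Cycles are never collected. Also, a
single delayed decrement can hold on to an arbitrarily large structure, so few
delayed decrements need not mean little garbage. Later work~\cite{ABW21,ABW22}
makes the method fast and adds weak pointers, with which the programmer can break
cycles by hand.

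This paper keeps \op{acquire} and \op{release} and removes the need to retire
anything. A \emph{collected heap} lets processes allocate objects with \op{new},
read pointers with \op{acquire}, drop them with \op{release}, and update them with
\op{store} and \op{cas}. Unreachable objects are reclaimed automatically. The
program has $M$ global pointer locations. It is \emph{$(L,D)$-bounded} if at most
$L$ objects are ever reachable at once, each by a path of at most $D$ references
from a root. It is \emph{$L$-bounded} if it is $(L,L)$-bounded, which puts no
restriction on depth. Section~\ref{sec:heap} has the exact definitions.

\begin{result}[Constant-Time Collection]\label{res:det}
Given $L$ and $D$, a linearizable collected heap of fixed-size objects can be
implemented for $(L,D)$-bounded programs on $P$ processes, deterministically, with:
\begin{enumerate}
\item $O(1)$ worst-case time for all five operations, including all collection work,
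\item $O(L+M+P^2D\log^2P)$ space, or $O(PL+M+P^2\log^2P)$ space if $D$ is not given, and
\item single-word (pointer-width) read, write and CAS.
\end{enumerate}
\end{result}

For example, $D=O(\log L)$ gives $O(L+M+P^2\log^3P)$ space. We know of no earlier
collector for mutable cyclic structures that has constant time per operation and
any bound on space when processes can stall. The closest bounds are those of
Blelloch and Cheng~\cite{BC99}, who obtain constant time and, in our notation,
$O(L+PD)$ space. Their collector handles objects of varying size, but it needs
all processors to keep running.

Both bounds depend on depth for the same reason. A long list is traced one node
at a time, and meanwhile all $P$ processes allocate. Our second collector avoids
this by adding shortcuts to a private copy of the heap.

\begin{result}[Linear-Space Collection]\label{res:rand}
Given $L$, a linearizable collected heap of fixed-size objects can be implemented
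for $L$-bounded programs on $P$ processes, using randomization, with:
\begin{enumerate}
\item $O(1)$ worst-case time for \op{acquire}, \op{release}, \op{store} and \op{cas},
\item $O(\log^4P)$ expected amortized time and $O(P)$ worst-case time for \op{new},
\item $O(L+M+P^{23})$ space in every execution, and
\item single-word (pointer-width) read, write and CAS.
\end{enumerate}
The expectation holds against an adversary that sees all past coin flips.
\end{result}

The space is optimal up to a constant factor once $L$ exceeds a fixed polynomial
in $P$, and no time bound depends on the size or shape of the heap. We have not
tried to reduce the exponent 23.

We do not achieve constant time and depth-independent linear space together. The
third result explains the difficulty. Say that an implementation \emph{fails
safely} if, when a program exceeds $L$, operations may stall or report failure,
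but those that succeed are still correct.

\begin{result}[Collection Solves Reachability]\label{res:conv}
Suppose that a deterministic collected heap for $L$-bounded programs, uniform in
$L$, $M$ and $P$:
\begin{enumerate}
\item takes $O(1)$ time per operation, using read, write and CAS,
\item uses $S=O(L+M)+P^{O(1)}$ words, which $P$ processors can initialize in $O(S/P)$ time, and
\item gives distinct reachable objects distinct addresses among these words, and fails safely.
\end{enumerate}
Then for some $\varepsilon>0$, reachability between two given vertices of a
digraph with $n$ vertices and $O(n)$ edges can be decided on a CRCW PRAM with
$O(n)$ work and $O(n^{1-\varepsilon})$ span.
\end{result}

To our knowledge, every published algorithm with such a span loses at least a
polylogarithmic factor in work~\cite{Fineman18,JLS19,ABPS26}.

\paragraph{Approach.}
The collector is a synchronous parallel program that belongs to no process.
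Allocating processes advance it a few steps at a time, and any of them can finish
work that another has abandoned (Section~\ref{sec:rounds}). It traces a snapshot
of the heap, taken without handshakes. A stalled process may complete a write
long after deciding on it, so the snapshot need not match memory at any instant.
We show that it matches a state of \emph{some} linearization, which is enough for
safety and for the bounds $L$ and $D$ to apply (Section~\ref{sec:gc}). The atomic
\op{acquire} of~\cite{BWrc} is essential here, since it leaves no moment at which
a process holds a pointer that the collector cannot see. Result~\ref{res:rand}
also needs a parallel reachability algorithm with linear space and overhead
polylogarithmic in $P$ alone (Section~\ref{sec:deep}).

\paragraph{Model and Assumptions.}
Memory is sequentially consistent. Processes are asynchronous and may crash. We
round $P$ up to a power of two, $P\ge2$, and logarithms are base two. Time counts
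local and shared instructions, and space counts local and shared words.
Initialization is not charged to operations. A word holds a pointer, and integers
polynomial in the memory size occupy $O(1)$ words. In Result~\ref{res:rand}, a
process can draw a uniform integer from a range in unit time, and the amortized
bound means that an adversary making at most $K$ calls to \op{new} causes
$O(K\log^4P)$ expected time in them. PRAM algorithms are in work-span form, and an
arbitrary one of several concurrent writes to a word succeeds.

\section{Collected Heaps}\label{sec:heap}

Each object has $k$ pointer fields and each process has $c$ \emph{slots}, where
$k,c\ge2$ are constants. A \emph{location} is a field or one of the $M$ globals.
Slots and locations hold a reference or null, and are initially null. Objects may
also have $O(1)$ non-pointer words, which a holder of the object accesses directly
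and which the collector ignores.

\begin{definition}[Collected Heap]
Below, $a$ is a slot of the caller, $x$ is a global or a field of an object in one
of the caller's slots, and each of $u,v$ is null or is in one of the caller's slots.
\begin{itemize}
\item \op{new}$(a)$ puts a fresh object with null fields in the empty slot $a$.
\item \op{acquire}$(x,a)$ copies the content of $x$ to the empty slot $a$ and returns it.
\item \op{release}$(a)$ empties $a$.
\item \op{store}$(x,v)$ writes $v$ to $x$.
\item \op{cas}$(x,u,v)$ writes $v$ to $x$ if $x$ holds $u$, and reports whether it did.
\end{itemize}
The \emph{roots} are the globals and the slots. An object is \emph{reachable} if a
path of references leads to it from a root. For $L,D\ge1$, a program is
\emph{$(L,D)$-bounded} if, in every state of every linearization of its finite
histories, at most $L$ objects are reachable and each has such a path of at most
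$D$ references.
\end{definition}

So it is enough that the bounds hold for all schedules of the program on an ideal
atomic heap. The slots of a crashed process remain roots, as they must, because it
may only be slow. An object that becomes unreachable stays unreachable.

\subsection{Related Interfaces and Collectors}

Hazard pointers~\cite{Michael04}, acquire-retire~\cite{BWrc} and wait-free
eras~\cite{NR20} ask the program to say when an object is retired. The ERA
theorem~\cite{SP23} limits what such schemes can guarantee. It counts retired
objects even when a stalled process can still reach them, so it does not conflict
with bounds in terms of $L$.

On-the-fly collectors~\cite{Dijkstra78,DG94} let the program run during
collection, but reclaim nothing if the collector thread stalls or a handshake goes
unanswered. In the lock-free copying collector of Herlihy and Moss~\cite{HM92}, a
halted process can prevent memory from being reused. Hesselink and
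Groote~\cite{HG01} give wait-free management of immutable terms. Gao, Groote and
Hesselink~\cite{GGH07}, Cohen and Petrank~\cite{CP15}, and Cohen~\cite{Cohen18}
give lock-free mark-and-sweep schemes. These tolerate stalls, but do not bound the
time of an individual operation. We take from Baker~\cite{Baker78} the idea of
charging collection work to allocations, and from Yuasa~\cite{Yuasa90} the idea of
tracing the heap as it was when a collection began.

\subsection{Building Blocks}

We use three results of Blelloch and Wei. Each is deterministic and linearizable,
takes $O(1)$ worst-case time per operation, and needs only pointer-width read,
write and CAS. We treat their operations as atomic.

\begin{description}
\item[LL/SC~\cite{BWllsc}.] Any $m$ LL/SC objects of $O(1)$ words, with $O(1)$ links
per process, fit in $O(m+P^2)$ space. \op{LL} reads an object and links to it.
\op{SC} writes, and \op{VL} returns true, exactly if no \op{SC} on the object has
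succeeded since. A link is an entry of an announcement array, and an unused link
is dropped by clearing the entry. A plain read is an \op{LL} whose link is dropped.
\item[Atomic copy~\cite{BWllsc}.] Any $m$ single-writer \emph{Destination} objects fit in
$O(m+P^2)$ space. Anyone can read one. Its owner can write it, or use \op{swcopy}
to copy an arbitrary memory word into it atomically.
\item[Allocation~\cite{BWalloc}.] A pool of $N$ two-word blocks supports \op{allocate}
and \op{free} with $O(P^2)$ extra space, provided at most $N-C_0P^2$ blocks are
allocated at a time, for a constant $C_0$.
\end{description}

\section{Running a Parallel Program with Unreliable Helpers}\label{sec:rounds}

Each process owns a coroutine, its \emph{helper}, which it runs for a bounded
number of steps at a time. A helper has its own identity in the building blocks,
so we can regard the helpers as $P$ further asynchronous processes.

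Together the helpers execute a sequence of \emph{rounds} numbered $0,1,\dots$.
Fix a size parameter $N\ge P^2$. A control state of $O(1)$ words specifies the $m$
constant-time \emph{tasks} of the current round, where $1\le m=O(N)$. The next
control state is computed from the current one and $O(1)$ words of memory. The
control state is kept in an LL/SC object \op{ctrl}, and a round ends at a
successful \op{SC} on \op{ctrl}.

\paragraph{Related work.}
One round is an instance of the Write-All problem~\cite{KS92,AW97}. Simulating a
PRAM by idempotent rounds is classical~\cite{KPS90}, as is guarding helpers with
LL/SC~\cite{Barnes93}. We give a short version in full because we need it to run
forever in bounded memory, while helpers wake up from arbitrarily old rounds.

\begin{figure}[t]
\small
\begin{verbatim}
check():  if (!VL(ctrl)) drop all links and restart helper()
test(f):  loop { (t,b) = LL(f); check(); if (t == i) return b; SC(f,(i,0)) }
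set(f):   return !test(f) && SC(f,(i,1))       // uses the last link of test

helper(): loop {
  (i,q) = LL(ctrl);  m = number of tasks in control state q
  if (m <= P) run all m tasks
  else {
    todo = all ceil(m/P) blocks of at most P consecutive tasks
    for d = 0 .. log P {                                        // pass d
      g = (d, first d bits of my id)
      for j in todo
        if (!test(done[j]) && set(claim[g][j])) { run block j; set(done[j]) }
      todo = [ j in todo : !test(done[j]) ] } }
  test(flag number i mod F)
  SC(ctrl, ((i+1) mod 2F, next(q))) }
\end{verbatim}
\caption{The helpers. The arrays \op{done} and \op{claim} together contain
$F=O(N)$ flags. Each flag is an LL/SC object holding a tag modulo $2F$ and a bit,
initially $(-1,0)$.}
\label{fig:helper}
\end{figure}

\paragraph{Our implementation.}
Figure~\ref{fig:helper} gives the code. In pass $d$ the helpers form $2^d$ equal
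groups, and a block is run at most once per group. Helpers also call \op{check} in
every task, in every loop iteration, and after each read made by \op{next}. Hence
a helper leaves a finished round within $O(1)$ of its steps. A read that is
followed by a successful \op{check} took place during the helper's own round. The
flags and the private lists use $O(N)$ space.

\begin{lemma}\label{lem:round}
When a round of $m$ tasks ends, each task has been run from start to finish within
the round by some helper. The helpers take $O(\min\{Pm,\ m+P^2\log P\})$ steps in
total during the round, whether or not it ends.
\end{lemma}

\begin{proof}
We first show that the flags behave as test-and-set bits that are cleared in each
round. Label each value written to a flag with the true number of the writer's
round. The writer's \op{LL} occurred in that round and after the previous
successful \op{SC}, so labels never decrease. By induction on $i$, every label
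during round $i$ lies in $[i-F,i]$. Indeed, while this holds the tags modulo $2F$
identify the labels, and the helper that ends round $i$ has seen label $i$ on flag
$i\bmod F$. Thus within round $i$ a flag can only move from older labels to
$(i,0)$ and then to $(i,1)$. If the first \op{SC} in \op{test} fails, the \op{SC}
that defeated it broke all links from earlier rounds. After the second attempt the
label is therefore at least $i$, so \op{test} makes at most three iterations.

At most $O(P)$ steps of the round are spent leaving earlier rounds. The case
$m\le P$ is now immediate, so let $m>P$ and $B=\lceil m/P\rceil$. Suppose that a
helper completes pass $d$ during the round. Every block outside its new list is
done. Every block in the list was claimed by another member of its group, and was
still being run by that member when the helper finished trying to claim blocks. A
helper runs one block at a time, so the list has fewer than $P/2^d$ entries. In
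particular it is empty after the last pass, which proves the first claim.

Pass 0 runs each block at most once. A block run in pass $d+1$ belongs to the list
of the first helper to complete pass $d$, and it is run by at most $2^{d+1}$
groups. So each later pass runs at most $2P$ blocks, and running blocks costs
$O(P(B+P\log P))$ in all. Each helper also spends $O(B+P)$ steps on its lists.
The sum is $O(m+P^2\log P)$. Finally, no helper runs a block twice, so each takes
$O(m)$ steps.
\end{proof}

The helpers keep a \emph{work memory} of $O(N)$ LL/SC objects. A \emph{write task}
reads $O(1)$ words that do not change during the round, calling \op{check} after
each read. From them it determines a target $y$ in work memory, a value $w$, and a
condition that $w$ satisfies. The condition is either ``equals $w$'' or ``is not
$\bot$'', and tasks of one round with the same target must have the same
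condition. The task performs \op{LL}$(y)$ and \op{check}, and then
\op{SC}$(y,w)$ if the value read violates the condition.

\begin{lemma}\label{lem:pram}
At the end of a round of write tasks every target satisfies its condition, and no
\op{SC} of those tasks succeeds later. A PRAM algorithm with work $W$, span $T$,
$O(N)$ space and $O(N)$ processors per step can be executed in
$O(\min\{PW,\ W+TP^2\log P\})$ helper steps.
\end{lemma}

\begin{proof}
By induction, work memory is changed during a round only by that round's tasks.
Each successful \op{SC} replaces a violating value by a satisfying one. So a
complete run of a task leaves its target satisfied for the rest of the round. By
Lemma~\ref{lem:round}, all targets are satisfied at the end. Every link to a
violating value has then been broken, so no late \op{SC} succeeds.

A PRAM step becomes three rounds. In the first, processor $j$ writes the address
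and value that it wants to store into scratch entry $j$. In the second, it writes
$\bot$ to that address. In the third, it writes its value there with the condition
``is not $\bot$''. Summing Lemma~\ref{lem:round} over the rounds gives the bound.
\end{proof}

\section{Constant-Time Collection}\label{sec:gc}

Objects live in an array of $N$ \emph{cells}, and a reference is the address of a
cell. Each cell is represented in the allocator by a separate block, so the
allocator never writes to cells. Locations are ordinary words, and slots are
Destination objects. Each cell $v$ has an LL/SC object \op{state}$[v]$, initially
FREE. Each slot or location $z$ has an LL/SC object \op{saved}$[z]$ holding a bit
and a pointer, initially $(0,\text{null})$. The bit \op{epoch}, initially 0, and
the array \op{reached} are in work memory. Figure~\ref{fig:gc} gives the code.

\begin{figure}[t]
\small
\begin{verbatim}
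save(z):      (b,_) = LL(saved[z]);  b2 = read(epoch)
              check()                              // only if run by a helper
              if (b != b2) SC(saved[z], (b2, read(z)))

acquire(x,a): save(x);  a.swcopy(&x);  return a.read()
release(a):   save(a);  a.write(null)
store(x,v):   save(x);  x = v
cas(x,u,v):   save(x);  return CAS(&x,u,v)
new(a):       run my helper for kappa steps
              v = allocate();  a.write(v)
              LL(state[v]);  SC(state[v],YOUNG);  return v

age(v):       st = LL(state[v]);  check()
              if (st == YOUNG) SC(state[v],OLD)
              if (st == CLEAN && SC(state[v],FREE)) free(v)

sweep(v):     st = LL(state[v]);  r = read(reached[v]);  check()
              if (st == OLD && !r && SC(state[v],DEAD)) {
                write null to the fields of v
                LL(state[v]);  SC(state[v],CLEAN) }
\end{verbatim}
\caption{The heap operations and the collector's tasks.}
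\label{fig:gc}
\end{figure}

The helpers run \emph{collections} $e=1,2,\dots$ one after another. Collection $e$
has six stages, each of which is one round except the fifth.
\begin{enumerate}
\item Run \op{age} on every cell.
\item Write $e\bmod2$ to \op{epoch}. Let $t_e$ be the time at which the bit changes.
\item Run \op{save} on every global and on every field of every cell.
\item Run \op{save} on every slot. Let $u_e$ be the time at which this round ends.
\item Copy the saved pointers to work memory. With a PRAM algorithm, record in
\op{reached} which cells can be reached from the saved roots along saved fields.
\item Run \op{sweep} on every cell.
\end{enumerate}
Until Lemma~\ref{lem:pool}, we consider an execution up to the first call that
would exceed the allocator's capacity. We will then see that there is no such call.

\subsection{Samples and Cell States}

\begin{lemma}\label{lem:save}
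For each $z$ and $e$, at most one \op{SC} on \op{saved}$[z]$ succeeds between
$t_e$ and $t_{e+1}$. Its caller read both \op{epoch} and $z$ after $t_e$. Any
\op{save}$(z)$ that begins after $t_e$ and completes does so after this \op{SC}
has succeeded.
\end{lemma}

\begin{proof}
We also show, by induction on time, that all saved bits equal \op{epoch} just
before \op{epoch} changes. Consider a successful \op{SC}. When its caller read
\op{epoch}, the saved bit differed from it, and the saved bit did not change from
then until the \op{SC}. By the induction hypothesis \op{epoch} did not change in
that interval either. So every successful \op{SC} turns a bit that differs from
\op{epoch} into one that agrees with it, and its reads of \op{epoch} and $z$
follow the latest change of \op{epoch}. This gives the first two claims.

A complete \op{save}$(z)$ lying between two changes of \op{epoch} either sees
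agreement, creates it, or fails because another call created it. Stages 3 and 4
contain such a call for every $z$, which maintains the hypothesis. The last claim
follows, since a call that extends beyond $t_{e+1}$ ends after those stages.
\end{proof}

Let $\sigma_e(z)$ be the time at which the successful caller read $z$. We call the
value read the \emph{sample} of $z$. The samples are all in place at $u_e$ and do
not change before $t_{e+1}$. Every location is sampled before stage 3 ends. A slot
is sampled either by its owner inside a \op{release}, or by a helper after stage 3
has ended, because a helper checks its round after reading \op{epoch}.

A cell passes repeatedly through the states FREE, YOUNG, OLD, DEAD and CLEAN. Only
the process that allocated it attempts to change FREE, and only the helper that
wrote DEAD attempts to change DEAD, so those two \op{SC}s succeed. An object is
\emph{created} when \op{new} writes it to a slot, and \emph{killed} when its cell
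next becomes DEAD. Collection $e$ \emph{condemns} an object if the object was
created before $t_e$ and its cell cannot be reached in the samples of collection
$e$. A task's \op{SC} on a state may succeed long after its round. The following
two facts hold nevertheless, because the matching \op{LL} lies inside the round.
\begin{description}
\item[(F1)] A \op{sweep} of collection $e$ kills only objects that $e$ condemns.
The cell is OLD because some \op{age} read YOUNG in stage 1 of a collection
$e'\le e$. So its object was created before $t_e$.
\item[(F2)] A cell returned by \op{allocate} between $t_{e-1}$ and $u_e$, or earlier,
is either unused or last became CLEAN before $t_e$. It was freed by an \op{age}
that read CLEAN in stage 1 of a collection $e'\le e$. Its fields are null from
then until the first \op{store} or \op{cas} on its new object.
\end{description}

\subsection{The Snapshot}

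The \emph{main step} of an operation is its \op{swcopy}, its write or CAS on the
location, or its write to the slot. Ordering operations by their main steps gives
the \emph{natural order}. As long as only unreachable objects have been killed,
the natural order is a linearization. To see this, note that reachable objects
then occupy distinct cells, their fields start out null by (F2), and only main
steps change those fields. ``Reachable at time $t$'' refers to this order.

\begin{lemma}\label{lem:snap}
For every collection $e$ that completes stage 4:
\begin{enumerate}
\item every object that $e$ condemns is unreachable at time $u_e$, and
\item if the program is $(L,D)$-bounded, at most $L+cP$ cells can be reached in the
samples, each by at most $D$ references from a sampled root.
\end{enumerate}
Consequently the implementation is linearizable.
\end{lemma}

\begin{proof}
We use induction on $e$, and write $\sigma$ for $\sigma_e$. By (F1) and the
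induction hypothesis, every object killed before $u_e$ was already unreachable at
some $u_{e'}$ that precedes both the kill and $t_e$. So the natural order is a
linearization up to $u_e$. We construct a second one.

Consider the operations whose main step, at a time we call $\tau$, precedes $u_e$.
Call such an operation \emph{early} if it is
\begin{itemize}
\item an \op{acquire}, \op{store} or \op{cas} on location $x$ with $\tau<\sigma(x)$,
\item a \op{release} of slot $a$ with $\tau<\sigma(a)$, or
\item a \op{new} with $\tau<t_e$,
\end{itemize}
and \emph{late} otherwise. Every late operation has $\tau>t_e$. Every early
operation was invoked before $t_e$: this is clear for \op{new}, and otherwise
follows from Lemma~\ref{lem:save}, since the operation completes a \op{save}
before its main step.

Let $\Lambda$ list the early operations and then the late ones, each group in
natural order. No late operation responds before an early one is invoked, so
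$\Lambda$ respects real-time order, and hence the order of each process. It also
preserves the order of the operations on each location, because the early ones
form a prefix. An operation depends only on its caller's slots and on at most one
location. So $\Lambda$ is a linearization, with the same responses and the same
final state as the natural order. Let $H$ be its state after the early operations.
We compare $H$ with the samples.

\emph{(a) If $x$ is a global, or a field of an object $o$ reachable in $H$, its
sample is its value in $H$.} The operations with $\tau<t_e$ form a prefix of
$\Lambda$, and they include the creation of $o$. So $o$ is reachable at $t_e$, and
it is not killed before $u_e$. The content of $x$ at $\sigma(x)$ is thus the
result of exactly the early operations on $x$.

\emph{(b) If slot $a$ holds $o$ in $H$, its sample is $o$.} Let $\pi$ be the early
operation that put $o$ there. The next operation on $a$, if any, is a
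\op{release} that is not early, so its main step follows $\sigma(a)$. It remains
to show that the main step $\tau$ of $\pi$ precedes $\sigma(a)$. This is clear if
$\tau<t_e$. Otherwise $\pi$ is an \op{acquire} of some $x$, invoked before $t_e$,
with $t_e<\tau<\sigma(x)$. The owner of $a$ is inside $\pi$ throughout
$[t_e,\tau]$, so it does not sample $a$ then. Helpers sample $a$ only after stage
3, which is after $\sigma(x)$.

\emph{(c) If the sample of a slot is $o$, then either $o$ is reachable in $H$ or
all its fields have null samples.} If an early operation put $o$ in the slot, then
no early \op{release} removed it, so $o$ is in the slot in $H$. If a late operation
did, then $o$ is reachable at a point of $\Lambda$ after $H$. So $o$ is reachable
in $H$ or was created after $t_e$. In the second case, by (F2), its fields are null
from before $t_e$ until they are first updated. Any such update is invoked after
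$t_e$, and hence its main step follows the sampling of the field.

By (a)--(c), the cells reached in the samples are those of the objects reachable
in $H$, at no greater depth, and at most $cP$ cells that are samples of slots.
Since $H$ is a state of a linearization, part 2 follows. A condemned object exists
in $H$ and is unreachable there. It is therefore unreachable in the final state of
$\Lambda$, which is the state at $u_e$. This proves part 1. By (F1), only
unreachable objects are ever killed.
\end{proof}

\subsection{Keeping Up with Allocation}

\begin{lemma}\label{lem:pool}
Suppose that the program is $L$-bounded, that $N\ge2(L+(c+3)P+C_0P^2)$, and that at
most $N/8$ calls to \op{allocate} begin during any one collection. Then the
allocator's capacity is never exceeded.
\end{lemma}

\begin{proof}
At a time in collection $e$, count the calls to \op{allocate} that have begun and
are not yet matched by a completed \op{free}. At most $3N/8$ of them began in
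collections $e-2$, $e-1$ and $e$. Now consider the calls that began earlier.

All but $P$ had made their cells YOUNG when collection $e-2$ began. A complete run
of \op{age} or \op{sweep} leaves the applicable transition performed, by this
helper or by another. So those cells had become OLD by the end of stage 1. By
Lemma~\ref{lem:snap}, all but $L+cP$ of them had become DEAD by the end of stage 6.
A helper cleans one cell at a time, so all but $P$ of these had also become CLEAN.
Those had become FREE by the end of stage 1 of collection $e-1$, and all but $P$ of
them had then been returned to the allocator. The count is therefore at most
$3N/8+L+(c+3)P\le N-C_0P^2$.
\end{proof}

\paragraph{Proof of Result~\ref{res:det}.}
In stage 5 we use parallel breadth-first search. A level that examines $m$
pointers removes duplicates by concurrent writes and packs the next frontier by
prefix sums. It has work $O(1+m)$ and span $O(\log(2+m))=O(\log P+m/P^3)$. By
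Lemma~\ref{lem:pram}, it costs $O(m+P^2\log^2P)$ helper steps, and also at most
$O(P(1+m))$.

The first level examines the $M+cP$ roots. By Lemma~\ref{lem:snap}, there are at
most $D$ further levels, which examine $O(L+P)$ pointers in all. So the search
costs $O(L+M+X)$, where we may take either $X=P^2D\log^2P$ or
$X=PL+P^2\log^2P$. Let $N$ be a sufficiently large constant times $L+M+X$. The rest
of a collection consists of $O(1)$ rounds of $O(N)$ tasks. Hence at most $C_1N$
helper steps are taken during a collection, for a constant $C_1$ that does not
depend on $\kappa$.

Consider the calls to \op{allocate} that begin during one collection. Except for
the first by each process, each is preceded by its own $\kappa$ helper steps within
that collection. There are thus at most $P+C_1N/\kappa$ of them, which is at most
$N/8$ for a large enough constant $\kappa$. Lemmas~\ref{lem:snap}
and~\ref{lem:pool} now give correctness. Each operation performs at most $\kappa$
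helper steps and $O(1)$ operations on the building blocks (1). The space is $O(N)$
(2). The only primitives are those of the building blocks and of
Figure~\ref{fig:gc} (3). \qed

\section{Linear-Space Collection}\label{sec:deep}

Only stage 5 depends on the depth. We replace it by the following algorithm.

\begin{theorem}\label{thm:reach}
Let $s=2^\lambda$ with $\lambda\ge21$ an integer, and let $n\ge s\lambda^2$.
Single-source reachability in a digraph with $n$ vertices and $O(n)$ edges has a
PRAM algorithm with $O(n)$ space, $O(n\lambda^4)$ work and
$O(n\lambda^7/s^{0.1})$ span, which returns the correct set or gives up. Its only
randomness is a seed that can be drawn, without seeing the graph, in
$O(s\lambda^2)$ sequential time. For each graph, with probability at least $1-1/s$
the seed is such that the algorithm does not give up, however concurrent writes
are resolved.
\end{theorem}

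\paragraph{Related work.}
The algorithm follows Fineman~\cite{Fineman18}, who partitions a graph by searches
from random pivots and adds shortcuts at the pivots. The antisymmetry argument in
Lemma~\ref{lem:potential} is adapted from his. His algorithm and its
successors~\cite{JLS19,ABPS26} have much smaller span than ours, but their bounds
on work and on the number of shortcuts lose factors polylogarithmic in $n$. Used
as they stand, they would make the collector's time depend on $L$ and its space
bound superlinear. We keep shortcuts only among $s$ sampled vertices, as Ullman
and Yannakakis do~\cite{UY91}. We form the partitions from a random order and a
random radius~\cite{CKR01}, and compute them with least-element
lists~\cite{ECohen97}.

\subsection{The Algorithm}

Set
\[
J=200\lambda,\qquad h=\lceil(\lambda+3)n/s\rceil,\qquad
\ell=\lceil1700\,h\,s^{0.9}\rceil,\qquad \rho=40J(\ell+1)(\lambda+1).
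\]
A \emph{trial} on a graph $G$ draws $s$ vertices independently and uniformly. The
distinct vertices drawn are the \emph{stations}. It sets $G_1=G$ and does the
following at each level $j=1,\dots,J$.
\begin{enumerate}
\item Choose a uniformly random order of the stations, and a uniformly random radius
$r_j\in\{(J-j)\rho+1,\dots,(J-j+1)\rho\}$. Write $u\rto v$ if the distance from $u$
to $v$ in $G_j$ is at most $r_j$. Call $u$ and $v$ \emph{near} if $u\rto v$ or
$v\rto u$.
\item The \emph{leader} of a vertex $v$ is the first station $x$ near $v$. The
\emph{label} of $v$ consists of $x$ and the truth values of $x\rto v$ and $v\rto x$.
Vertices with no leader get a special label.
\item For each station $v$ with leader $x$, record the shortcut $(x,v)$ if $x\rto v$,
and $(v,x)$ if $v\rto x$.
\item Let $G_{j+1}$ consist of the edges of $G_j$ whose endpoints have equal labels.
\end{enumerate}
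The trial ends by adding the recorded shortcuts to $G$. The algorithm runs
$24\lambda$ trials in sequence and then a breadth-first search from the source.
It gives up if it exceeds the stated work or span. Shortcuts do not change
reachability, so any answer is correct.

\subsection{One Trial Shortens a Path}

Fix a simple path $Q$ of $G$ with $\ell$ edges. For the analysis we follow certain
subpaths of $Q$, called \emph{pieces}. A piece at level $j$ lies in $G_j$ and
begins and ends at stations, possibly the same one. To \emph{trim} a subpath is to
keep the part from its first station to its last. The only piece at level 1 is $Q$
trimmed, if $Q$ contains a station.

A vertex is near a subpath if it is near one of the subpath's vertices. The
\emph{weight} $w(I)\ge1$ of a piece $I$ at level $j$ is the number of stations near
$I$ at that level. To define weights at level $J+1$, set $r_{J+1}=0$.

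For a station $x$ near a subpath $I$, let $I^+(x)=\{v\in I:x\rto v\}$ and
$I^-(x)=\{v\in I:v\rto x\}$. Call $x$ \emph{irregular} unless $I^+(x)$ is a suffix
of $I$ and $I^-(x)$ is a prefix, where either may be empty. Otherwise $x$ is a
\emph{bridge} if both sets are nonempty, \emph{upstream} if only $I^+(x)$ is, and
\emph{downstream} if only $I^-(x)$ is. For upstream or downstream $x$, its
\emph{share} is the nonempty set, and its \emph{remainder} is the rest of $I$,
trimmed.

The \emph{children} of a piece $I$ are defined as follows. Start with $I_1=I$.
While $I_t$ is nonempty, let $U_t$ be the set of stations near $I_t$, and let $x_t$
be the first of them in the order. Then $x_t$ is the leader of every vertex of
$I_t$ near it. Classify $x_t$ with respect to $I_t$.
\begin{itemize}
\item If $x_t$ is irregular, stop.
\item If $x_t$ is a bridge, stop. Both ends of $I_t$ are stations with leader $x_t$, so
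two recorded shortcuts lead from the first vertex of $I_t$ to the last.
\item Otherwise, all vertices of the share of $x_t$ have the same label, so the share
lies in $G_{j+1}$. Trim it to obtain the child $C_t$, a piece at level $j+1$. Let
$I_{t+1}$ be the remainder of $x_t$.
\end{itemize}
Once the process has stopped we set $U_t=\emptyset$, and $w(C_t)=0$ for children
that do not exist.

\begin{lemma}\label{lem:potential}
Fix the stations, all radii, and the orders before level $j$. For a piece $I$ at
level $j$, $\mathbb E\sum_t w(C_t)^{0.9}\le0.98\,w(I)^{0.9}$.
\end{lemma}

\begin{proof}
The sets $U_t$ are nested, and $x_t\notin U_{t+1}$. So, given
$x_1,\dots,x_{t-1}$, the station $x_t$ is uniform in $U_t$. Define two relations
on $U_t$. Both are false unless $x$ is upstream or downstream for $I_t$.
\begin{itemize}
\item $R_1(x,u)$ holds if $u$ is near the remainder of $x$.
\item For upstream $x$, $R_2(x,u)$ holds if either (i) $x\rto u$ and not $u\rto x$, or
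(ii) $u$ is not near $x$ and $R_1(x,u)$ holds. For downstream $x$, reverse the
arrows in (i).
\end{itemize}
If $x$ and $u$ are both upstream, $R_1(x,u)$ implies that the share of $u$ strictly
contains that of $x$. So $R_1(x,u)$ and $R_1(u,x)$ cannot both hold, even for
$x=u$. The same is true of $R_2$, because (i) for $(x,u)$ excludes both (i) and
(ii) for $(u,x)$. Downstream pairs are symmetric. If $U_t$ has $\alpha$ upstream,
$\beta$ downstream and $\delta$ other stations, each relation therefore fails on at
least
\[
\alpha^2/2+\beta^2/2+\delta|U_t|\ \ge\ (|U_t|-\delta)^2/4+\delta|U_t|\ \ge\ |U_t|^2/4
\]
ordered pairs. For each relation, the expected number of $u$ to which $x_t$ is
related is thus at most $\frac34|U_t|$.

Every $u\in U_{t+1}$ satisfies $R_1(x_t,u)$, so
$\mathbb E|U_t|\le(3/4)^{t-1}w(I)$.

Let $V_i$ be the set of stations near $C_i$ at level $j+1$. A member of $V_i$ is
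joined to $C_i$ in $G_{j+1}$, so it has the same level-$j$ label as $C_i$. It is
also near $C_i$ at level $j$, since $G_{j+1}\subseteq G_j$ and $r_{j+1}\le r_j$.
Hence the sets $V_i$ for $i\ge t$ are disjoint subsets of $U_t$. A member $u$ of
$V_t$ satisfies $R_2(x_t,u)$ by (i). A member $u$ of $V_i$ with $i>t$ has leader
$x_i$, which comes after $x_t$, so $u$ is not near $x_t$. It is near
$C_i\subseteq I_{t+1}$, so it satisfies $R_2(x_t,u)$ by (ii). Writing
$p_i=\mathbb E\,w(C_i)/w(I)$ and $g_i=\frac14(3/4)^i$, we conclude that
\[
\sum_{i\ge t}p_i\ \le\ (3/4)^t\ =\ \sum_{i\ge t}g_i\qquad\text{for all }t\ge1.
\]
By concavity, $p_i^{0.9}\le g_i^{0.9}+0.9\,g_i^{-0.1}(p_i-g_i)$. The factors
$g_i^{-0.1}$ are positive and increasing, so summation by parts gives
$\sum_i g_i^{-0.1}(p_i-g_i)\le0$. With Jensen's inequality,
\[
\frac{\mathbb E\sum_i w(C_i)^{0.9}}{w(I)^{0.9}}\le\sum_i p_i^{0.9}\le\sum_i g_i^{0.9}
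=\frac{(3/16)^{0.9}}{1-(3/4)^{0.9}}<\frac{0.222}{0.228}<0.98.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:halve}
With probability at least $1/2$, the distance from the first vertex of $Q$ to the
last is at most $\ell/2$ after the trial.
\end{lemma}

\begin{proof}
We exclude four bad events.

\emph{Some $2h-1$ consecutive vertices of $Q$ contain no station.} Cut $Q$ into at
most $s$ blocks of $h$ vertices, ignoring a shorter last block. The event requires
a block with no station, so its probability is at most $se^{-(\lambda+3)}\le1/20$.

\emph{At some level $j$, a vertex $v$ of $Q$ is at distance exactly $r_j$ from or
to its leader.} Given $G_j$, list the stations by the smaller of their distances
from and to $v$, breaking ties in a fixed way. For any radius, the leader of $v$ is
a \emph{record} of this list, meaning that it comes before all earlier entries in
the random order. The expected number of records is at most
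$\sum_{i\le s}1/i\le\lambda+1$. Each record makes at most two radii bad, and $r_j$
is independent of the order. The probability is at most
$J(\ell+1)\cdot2(\lambda+1)/\rho=1/20$.

\emph{There is a piece at level $J+1$.} By Lemma~\ref{lem:potential}, and since
weights are between 1 and $s$, the expected number of pieces at level $j$ is at
most $0.98^{j-1}s^{0.9}$. For $j=J+1$ this is below $1/20$.

\emph{There are more than $200s^{0.9}$ pieces in all.} The expected number is at
most $50s^{0.9}$, so this has probability at most $1/4$.

With probability at least $1/2$, none of these occurs. Then no $x_t$ is irregular.
Indeed, if $v\in I_t$ and $x_t\rto v$, then $x_t$ is the leader of $v$. The
distance is therefore less than $r_j$, and $x_t\rto v'$ for the next vertex $v'$ of
$I_t$. The other direction is symmetric.

So every piece is a concatenation of its children, at most one bridged subpath,
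and at most one trimmed-off stretch per child. Such a stretch runs between
consecutive stations of $Q$ and has at most $2h$ edges. Pieces at level $J$ have no
children. Counting also the two ends of $Q$, we get a path of length at most
$4h+200s^{0.9}(2h+2)\le804\,hs^{0.9}\le\ell/2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:reach}.}
We first bound the depth of the final search. Group the reachable vertices by
their original distance from the source modulo $\ell$, and let $Z$ be a smallest
group. Then $|Z|\le n/\ell\le s$, and every reachable vertex is at distance less
than $\ell$ from the source or from a vertex of $Z$. Suppose that $z\in Z$ is at
distance $d\ge\ell$ before a trial. A shortest path to $z$ contains at least
$d/(2\ell)$ edge-disjoint subpaths of length $\ell$. By Lemma~\ref{lem:halve}, the
trial reduces $d$ by at least $d/8$ in expectation. So the expectation of
$d\cdot\mathbf 1[d\ge\ell]$ shrinks by a factor $7/8$ per trial. At the end,
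$\Pr[d\ge\ell]\le(n/\ell)(7/8)^{24\lambda}\le s^{-3}$. Except with probability
$s^{-2}$, the final search therefore has at most $2\ell$ levels.

Next we implement a level. For each $v$ we compute the first station $x$ with
$x\rto v$, and in the reversed graph the first with $v\rto x$. These two determine
the label of $v$. Each is found by a \emph{propagation} of $r_j$ iterations.
Stations start with their own ranks. In each iteration, the vertices whose value
has just changed send it along their edges, and each recipient keeps the minimum.
Suppose that an iteration involves $m$ senders and edges. It spreads the work by
prefix sums, and takes minima by concurrent writes, one bit of the rank at a time.
This needs $O((1+m)\lambda)$ work, $O(n)$ space and
$O(\lambda+\log(2+m))=O(\lambda+m/s)$ span.

The value at $v$ changes at most $\nu(v)$ times, where $\nu(v)$ is the number of
records when the stations are listed by distance to $v$. The $i$th entry is a
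record with probability $1/i$, independently of the others. So
$\mathbb E\,2^{\nu(v)}\le\prod_{i\le s}(1+1/i)=s+1$. Average over $v$, with weight
one plus its degree in the trial's graph. By Markov's inequality, the average of
$2^{\nu(v)}$ is at most $s^4$, except with probability $2/s^3$. By convexity, the
average of $\nu(v)$ is then at most $4\lambda$. In that case the values of $m$ in
the propagation sum to $O(n\lambda)$.

There are $9600\lambda^2$ propagations. So the bound on the final search and the
bounds on all propagations hold except with probability
$s^{-2}+19200\lambda^2/s^3\le1/s$. These events depend only on the graph and the
seed. Assume that they hold.

There are $O(s\lambda^2)=O(n)$ shortcuts, so the graph always has $O(n)$ edges and
the space is $O(n)$. Each trial builds adjacency arrays in both directions and
removes repeated stations, by radix sort with $\sqrt n$ buckets. This takes $O(n)$
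work and $O(\sqrt n)$ span. Edges deleted within a trial are just marked. The total
number of iterations is $O(\lambda^2J\rho)=O(\lambda^5\ell)=O(n\lambda^6/s^{0.1})$.
The span is therefore $O(n\lambda^7/s^{0.1})$, which is $O(n)$, and the work is
$O(n\lambda^4)$. The final search fits within both bounds. For each trial, the seed
holds $s$ vertices, $J$ radii and $J$ permutations of the $s$ draws. A station is
ranked according to its first draw. \qed

\paragraph{Proof of Result~\ref{res:rand}.}
Let $s=P^{21}$, and let $N$ be a sufficiently large constant times $L+M+P^{23}$. In
stage 5 we apply Theorem~\ref{thm:reach} to the graph of samples on all $N$ cells,
with an extra source vertex pointing to the sampled roots.

The scheduler could bias a seed assembled from the coins of many helpers. We
therefore use a special round, placed after the samples have been read into work
memory. Each helper draws a whole seed into a buffer of its own, calling \op{check}
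as it goes. It then tries to end the round as in Figure~\ref{fig:helper}, putting
its identity in the next control state. The winner's buffer is the seed, and it is
not written again before the next collection. This round takes
$O(Ps\lambda^2)=O(N)$ steps and space. The graph is fixed before any of the at most
$P$ candidates is drawn. So, whatever the scheduler does, the algorithm gives up in
a given collection with probability at most $P/s$.

If it gives up, the helpers run the breadth-first search of Section~\ref{sec:gc}.
We call this a \emph{fallback}. By Lemma~\ref{lem:pram}, it takes $O(PN)$ helper
steps. The rest of the collection takes
\[
O\bigl(N\lambda^4+N\lambda^7P^{-2.1}\cdot P^2\log P\bigr)=O(N\log^4P)
\]
helper steps. We let \op{new} run $\kappa=\Theta(\log^4P)$ helper steps, and then up
to $\kappa'=\Theta(P)$ \emph{extra} steps. Before each extra step it reads
\op{ctrl}, and it stops taking them if no fallback is under way.

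Consider the calls to \op{new} that reach \op{allocate} during one collection. At
most $3P$ of them span the start of the collection, or the start or end of its
fallback. At most $O(PN)/\kappa'$ lie inside the fallback, and at most
$O(N\log^4P)/\kappa$ lie outside it. With suitable constants the total is at most
$N/8$, for every outcome of the coins. Lemmas~\ref{lem:snap} and~\ref{lem:pool}
give correctness in $O(N)$ space (3). Items (1) and (4) hold as before, and
\op{new} takes $O(\kappa+\kappa')=O(P)$ time in the worst case.

Finally, suppose that there are at most $K$ calls to \op{new}. A complete stage 1
takes at least $N$ helper steps, of which at most $P$ are extra. So only the first
$2K\kappa/N$ collections can reach stage 5. Each has a fallback with probability at
most $P/s$, and a fallback causes $O(PN)$ extra steps. The expected number of extra
steps is $O(K\kappa P^2/s)=O(K\kappa)$, which completes (2). \qed

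\section{Collection Solves Reachability}

A collector does not report which objects are reachable, and it may keep a
constant fraction of garbage. We make the answer to one reachability question
decide whether a program fits in memory at all.

\paragraph{Proof of Result~\ref{res:conv}.}
Let the space be at most $C(L+M)+P^b$, for integers $C,b\ge1$. Split vertices so
that all out-degrees are at most two, and delete the edges leaving the target. Let
$n$ now denote the number of vertices. Set
\[
K=5C+1,\qquad P=\lfloor n^{1/b}\rfloor,\qquad L=2Kn,\qquad M=(K+1)n+K.
\]
The heap then has at most $(5CK+1)n<K^2n$ words.

The processes repeat the following phases $K$ times, sharing each phase equally.
They allocate $(K+1)n$ objects into an array of globals. They link $n$ of these
into a copy of the graph, and the other $Kn$ into a list that hangs from the
target. They store the source of this copy in a global of its own. Then they clear
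the array and their slots.

If the target is unreachable, the program is $L$-bounded. All operations then
succeed, and each phase takes $O(n/P)$ steps per process. If the target is
reachable and all operations succeeded, at least $K^2n$ objects would be reachable
at the end. They cannot all have distinct addresses, so this does not happen. We
may therefore run each phase for its allotted time, and answer ``unreachable''
exactly if all operations succeed in time.

A PRAM simulates one step of all $P$ processes in constant time. It first performs
the reads, and the CASes that would not change the current value. Among the
remaining CASes on a word it picks a winner by a concurrent write, and the others
fail. It then performs the writes. This is a legal schedule. The total work is
$O(n)$ and the span is $O(n/P)=O(n^{1-1/b})$. \qed

\section{Conclusion}

For fixed-size objects and a known bound on the reachable data, full garbage
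collection is compatible with wait-freedom and constant time per operation. The
space is linear in the reachable data, plus a term depending on $P$ and the depth.
Randomization removes the dependence on depth, at an expected amortized cost of
$O(\log^4P)$ per allocation. The constants are large, and we have not implemented
the collectors. It remains open to support objects of varying size, to let the
heap grow without a bound given in advance, and to bring the additive terms close
to the $PD$ of the synchronous setting.

\end{document}
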